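# Almost Convex Functions of Order m: Conjugacy and Duality in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We introduce almost convex functions of order $m\in\{1,2,\dots,\infty\}$. They include the almost convex functions on $\mathbb R^n$, but their lower semicontinuous hulls need not be convex. Let the underlying Banach space have the Radon–Nikodým property if $m$ is finite, and the convex point of continuity property if $m=\infty$. Under relative interior conditions we prove, for these functions, the formula for the conjugate of the precomposition with an operator whose range has finite codimension at most $m$. We also prove Fenchel duality against lower semicontinuous convex functions composed with operators of rank at most $m$, or with compact operators if $m=\infty$. Among proper, lower semicontinuous, supercoercive functions, almost convexity of order $m$ is necessary for the precomposition formula to hold for all such operators and all translates. The assumption on the space is necessary as well: in every other Banach space the formula fails on a hyperplane.

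**Key words:** Fenchel duality, conjugate functions, almost convex functions, Radon–Nikodým property, points of continuity

**AMS subject classification (2020).** 49N15, 46B22, 26B25, 90C26

## 1 Introduction

Much of convex duality rests on the formulae

$$(f\circ B)^*(p)=\inf\{f^*(q):B^*q=p\},\tag{1}$$

$$(f+g\circ A)^*(p)=\inf_q\{f^*(p-A^*q)+g^*(q)\}.\tag{2}$$

Boţ, Grad and Wanka [4] proved that, in finite dimensions and under the usual relative interior conditions, both remain true for almost convex functions. These functions, now often called nearly convex, were studied further in [6], [14], [18], [21] and, in infinite dimensions, in [17]. Their lower semicontinuous hulls are convex, so the theory covers no lower semicontinuous function that is not already convex. On the other hand, convexity of this hull alone does not ensure Fenchel duality [5].

A second line of work starts from Dubins' theorem [11] on the extreme points of a convex set cut by $m$ linear constraints. Akemann and Weaver [1] use the dimensions of faces to obtain convexity theorems of Lyapunov type. The result closest to ours is due to Li and Xie [15], who consider a closed set in a finite-dimensional space whose closed convex hull contains no line. They show that passing to this hull preserves the optimal value of every linear problem with $m$ constraints and finite relaxed value if and only if the set contains all faces of the hull of dimension at most $m$. Since the set must be closed, this does not contain the results of [4].

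We extend the theorems of [4] to a class of functions on Banach spaces that contains both kinds of examples. The idea is to approximate a function by convex ones and to compare it with them only at those points of weak-to-norm continuity of their epigraphs that lie in faces of dimension at most $m$. For $m=\infty$ the class contains every proper, coercive, norm lower semicontinuous function whose *weak* lower semicontinuous hull is convex.

We prove (1) when the range of $B$ has finite codimension at most $m$, and (2) when $A$ has rank at most $m$ or, for $m=\infty$, is compact. Besides a relative interior condition, we assume the Radon–Nikodým property for finite $m$ and the convex point of continuity property for $m=\infty$. The setting of [4] is the finite-dimensional case with $m=\infty$, where the conditions on the operators and the space hold automatically.

We then prove two converses. The first shows that the class cannot be enlarged within the lower semicontinuous supercoercive functions. In finite dimensions this is essentially a functional form of the criterion of [15]. The second shows that our theorems characterize the two geometric properties of the space.

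Section 2 collects the tools we use and Section 3 introduces the new class. Section 4 contains the conjugacy and duality statements, and Section 5 their converses. We end with brief conclusions.

## 2 Preliminaries

Throughout, $X,Y,W$ are real Banach spaces, $\mathbb B_X$ is the closed unit ball of $X$, and products carry the maximum norm. Operators are bounded and linear. Topological terms refer to the norm unless stated otherwise. We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{ri}$ for the convex hull, the closure and the relative interior, and $|\cdot|$ for the Euclidean norm. We set $(+\infty)+(-\infty)=+\infty$ and $\inf\emptyset=+\infty$.

For $f:X\to\overline{\mathbb R}$, the domain, the epigraph, properness and the conjugate $f^*(p)=\sup_x\{p(x)-f(x)\}$ have their usual meaning. The biconjugate $f^{**}$ is taken on $X$. The indicator function of a set $C$ is $\delta_C$, and $\Gamma(X)$ is the set of proper, convex, lower semicontinuous (lsc) functions on $X$. The lsc hulls of $f$ for the norm and the weak topology are $\bar f$ and $f^w$. As in [4], a function $f$ on $\mathbb R^n$ is *almost convex* if $\bar f$ is convex and $\operatorname{ri}(\operatorname{epi}\bar f)\subseteq\operatorname{epi}f$.

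**Definition 1.** A function $f$ is *coercive* if $f-c\|\cdot\|$ is bounded below for some $c>0$, and *supercoercive* if this holds for every $c>0$.

If $f$ is proper and (super)coercive, then $f^{**}\in\Gamma(X)$ is (super)coercive and

$$\operatorname{co}(\operatorname{dom}f)\subseteq\operatorname{dom}f^{**}\subseteq\operatorname{cl}\operatorname{co}(\operatorname{dom}f).\tag{3}$$

For a convex set $D$ we write $0\in\operatorname{sqri}D$ when $\bigcup_{t>0}tD$ is a closed linear subspace. In finite dimensions this means $0\in\operatorname{ri}D$.

**Lemma 1.** ([2], [22, Theorem 2.8.3]) *Let $f\in\Gamma(X)$, $g\in\Gamma(Y)$, and let $A:X\to Y$ be an operator with $0\in\operatorname{sqri}(A(\operatorname{dom}f)-\operatorname{dom}g)$. Then (2) holds for all $p\in X^*$ and the infimum is attained.*

**Lemma 2.** (Robinson–Ursescu, see [22, Section 1.3]) *Let $D\subseteq W$ be closed and convex and let $T:W\to Y$ be an operator. If $Y_0=\bigcup_{t>0}tT(D)$ is a closed subspace, then $T$ maps some bounded subset of $D$ onto a neighbourhood of $0$ in $Y_0$.*

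Let $K\subseteq X$ be bounded, closed and convex. A *slice* of $K$ is a non-empty set $\{x\in K:\ell(x)>a\}$ with $\ell\in X^*$. A point of $K$ is a *denting point* if it lies in slices of arbitrarily small diameter. It is a *point of continuity* if the identity of $K$ is weak-to-norm continuous there.

**Definition 2.** ([7], [9], [12]) The space $X$ has the *Radon–Nikodým property* (RNP) if each of its non-empty bounded closed convex subsets has slices of arbitrarily small diameter. It has the *convex point of continuity property* (CPCP) if each such set has non-empty relatively weakly open subsets of arbitrarily small diameter.

Reflexive spaces and separable dual spaces have the RNP. The RNP implies the CPCP, but not conversely [8].

*Remark 1.* Both properties pass from $X$ to $X\times\mathbb R^k$. For the RNP this is standard. For the CPCP, given $K\subseteq X\times\mathbb R^k$, choose a small open ball $O$ such that $K\cap(X\times O)\ne\emptyset$. Then choose a weakly open $U\subseteq X$ that meets the closure of the projection of this convex set in a non-empty set of small diameter. The set $K\cap(U\times O)$ is non-empty and has small diameter.

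From now on $m\in\{1,2,\dots\}\cup\{\infty\}$. **Property $(P_m)$** means the RNP if $m<\infty$ and the CPCP if $m=\infty$. An operator is **$m$-admissible** if it has rank at most $m$ when $m<\infty$, and if it is compact when $m=\infty$.

**Lemma 3.** ([20]) *Let $X$ have the RNP, let $K\subseteq X$ be non-empty, bounded, closed and convex, and let $\varphi:K\to\mathbb R$ be lsc and bounded below. There are $q\in X^*$ of arbitrarily small norm such that $\varphi-q$ has a minimizer on $K$ to which every minimizing net converges in norm.*

**Lemma 4.** ([16]) *An extreme point of a bounded closed convex subset of a Banach space that is also a point of continuity is a denting point.*

## 3 Properties of the almost convex functions of order m

For $h\in\Gamma(X)$ and $x\in\operatorname{dom}h$ put

$$V_h(x)=\{d\in X:\ h(x+\varepsilon d)+h(x-\varepsilon d)=2h(x)\text{ for some }\varepsilon>0\}.$$

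The equality says that $h$ is affine on $[x-\varepsilon d,x+\varepsilon d]$. By convexity $V_h(x)$ is a linear subspace. Its dimension is that of the smallest face of $\operatorname{epi}h$ containing $(x,h(x))$.

We call $x$ a *Kadec point* of $h$ if every net with $x_\alpha\to x$ weakly and $\limsup h(x_\alpha)\le h(x)$ converges in norm. Neither $V_h(x)$ nor the set of Kadec points changes when an element of $X^*$ is added to $h$. The *$m$-skeleton* of $h$ is

$$S_m(h)=\{x\in\operatorname{dom}h:\ x\text{ is a Kadec point of }h,\ \dim V_h(x)\le m\}.$$

For $m=\infty$ the condition on the dimension is void.

**Definition 3.** A function $f:X\to\overline{\mathbb R}$ is *almost convex of order $m$* if there is a family $\mathcal H\subseteq\Gamma(X)$ of supercoercive functions such that

(i) any two members of $\mathcal H$ have a common minorant in $\mathcal H$;

(ii) $f\le h$ on $S_m(h)$ for every $h\in\mathcal H$;

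(iii) $\operatorname{epi}f\subseteq\operatorname{cl}\bigcup_{h\in\mathcal H}\operatorname{epi}h$.

No semicontinuity or growth is required of $f$ itself. Order $m$ implies every smaller order. The next two statements provide the main examples.

**Proposition 1.** *If $E\subseteq\operatorname{epi}f\subseteq\operatorname{cl}E$ for a convex set $E$, then $f$ is almost convex of order $\infty$. On $\mathbb R^n$, almost convexity of an order $m\ge n$ is equivalent to almost convexity.*

*Proof.* For each non-empty finite $F\subseteq E$ let $h_F$ be the function with epigraph $\operatorname{co}F+(\{0\}\times[0,\infty))$. Then $f\le h_F$ everywhere, and these functions satisfy Definition 3. For an almost convex function on $\mathbb R^n$ take $E=\operatorname{ri}(\operatorname{epi}\bar f)$.

Conversely, if $X=\mathbb R^n$ and $m\ge n$, then $S_m(h)=\operatorname{dom}h$. The convex set $E=\bigcup_{h\in\mathcal H}\operatorname{epi}h$ therefore satisfies $E\subseteq\operatorname{epi}f\subseteq\operatorname{cl}E$. Hence $\bar f$ is convex and $\operatorname{ri}(\operatorname{epi}\bar f)=\operatorname{ri}E\subseteq\operatorname{epi}f$. □

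**Proposition 2.** *Let $f$ be proper, lsc and coercive.*

*(i) If $f^w$ is convex, then $f=f^{**}$ on $S_\infty(f^{**})$.*

*(ii) If $f=f^{**}$ on $S_m(f^{**})$, and either $f$ is supercoercive or $m=\infty$, then $f$ is almost convex of order $m$.*

*Proof.* Put $h=f^{**}$.

(i) Since $h\le f^w\le f$ and $f^w\in\Gamma(X)$, we have $f^w=h$. For $x\in S_\infty(h)$ there is thus a net with $x_\alpha\to x$ weakly and $f(x_\alpha)\to h(x)$. As $h\le f$, this net converges in norm. Lower semicontinuity gives $f(x)\le h(x)$.

(ii) If $f$ is supercoercive, take $\mathcal H=\{h\}$. If $m=\infty$, take the functions $h_t=h+\delta_{\{h\le t\}}$ with $t>\inf h$. They have bounded domains, and the union of their epigraphs is $\operatorname{epi}h$. It suffices to show that a Kadec point $x$ of $h_t$ is a Kadec point of $h$.

Let $x_\alpha\to x$ weakly with $\limsup h(x_\alpha)\le h(x)\le t$. By coercivity we may assume the net bounded. Fix $u$ with $h(u)<t$ and put

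$$\tau_\alpha=\max\{h(x_\alpha)-t,0\},\qquad\lambda_\alpha=\frac{\tau_\alpha}{\tau_\alpha+t-h(u)},\qquad x'_\alpha=(1-\lambda_\alpha)x_\alpha+\lambda_\alpha u.$$

Then $\lambda_\alpha\to0$, $\|x'_\alpha-x_\alpha\|\to0$, $h(x'_\alpha)\le t$ and $\limsup h_t(x'_\alpha)\le h_t(x)$. So $x'_\alpha$, and with it $x_\alpha$, converges to $x$ in norm. □

*Example 1.* (i) On a Hilbert space $X$ let $f(x)=(\|x\|^2-1)^2$. It differs from $f^{**}(x)=(\max\{\|x\|^2-1,0\})^2$ only on the open unit ball. There $V_{f^{**}}(x)=X$, and in infinite dimensions no point of this ball is a Kadec point. Thus $f$ is almost convex of order $n-1$ on $\mathbb R^n$, $n\ge2$, and of order $\infty$ on $\ell_2$. Being continuous and not convex, it is not almost convex on $\mathbb R^n$. In particular, different orders give different classes.

(ii) Let $\Omega\subseteq\mathbb R^d$ be bounded and open, and let $E\subseteq\mathbb R^d$ be compact with $0\in\operatorname{int}\operatorname{co}E$. The set $C=\{u\in H_0^1(\Omega):\nabla u\in E\text{ a.e.}\}$ is bounded and closed. By the relaxation theorem for scalar differential inclusions [10, Chapter 10], its weak closure is the convex set obtained by replacing $E$ with $\operatorname{co}E$. Hence $\delta_C$ is almost convex of order $\infty$.

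Theorem 2 of [4] extends to the new class.

**Theorem 1.** *If $f_1$ and $f_2$ are proper and almost convex of order $m$, then so is $F(x_1,x_2)=f_1(x_1)+f_2(x_2)$.*

*Proof.* Use the functions $h(x_1,x_2)=h_1(x_1)+h_2(x_2)$, where $h_i$ runs through a family for $f_i$. Varying one coordinate at a time shows that $S_m(h)\subseteq S_m(h_1)\times S_m(h_2)$. This gives condition (ii) of Definition 3, and (i) is clear. If $(x_1,x_2,t)\in\operatorname{epi}F$, then approximating $(x_1,f_1(x_1))$ and $(x_2,t-f_1(x_1))$ separately gives (iii). □

The geometry of the space ensures that skeletons are large enough.

**Lemma 5.** *Let $X$ have $(P_m)$, let $\varphi\in\Gamma(X)$ be coercive and let $t>\inf\varphi$. Then $\varphi$ has a Kadec point $x$ with $\varphi(x)<t$. If $m<\infty$, one can also require $V_\varphi(x)=\{0\}$.*

*Proof.* Let $m<\infty$ and $K=\{\varphi\le t\}$. Apply Lemma 3 with $\|q\|\operatorname{diam}K<t-\inf\varphi$. The minimizer $x$ satisfies $\varphi(x)<t$. A net as in the definition of a Kadec point eventually lies in $K$ and is minimizing for $\varphi-q$, so it converges in norm. If $d\in V_\varphi(x)$, then for small $\varepsilon$ both points $x\pm\varepsilon d$ lie in $K$ and are minimizers. Hence $d=0$.

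Let $m=\infty$. We construct non-empty sets $D_n=\{u\in U_n:\varphi(u)<t_n\}$, with $U_n$ convex and weakly open, starting from $U_0=X$ and $t_0=t$. By the CPCP some weakly open $U$ meets $\operatorname{cl}D_n$ in a non-empty set of diameter less than $1/(n+1)$. Pick $u\in U\cap D_n$, a number $t_{n+1}\in(\varphi(u),t_n)$, and a convex weakly open $U_{n+1}\ni u$ whose closure lies in $U\cap U_n$. Then $\operatorname{cl}D_{n+1}\subseteq U\cap D_n$.

By completeness the sets $D_n$ have a common point $x$. A net with $x_\alpha\to x$ weakly and $\limsup\varphi(x_\alpha)\le\varphi(x)$ eventually lies in each $D_n$, so it converges in norm. □

## 4 Conjugacy and Fenchel duality for almost convex functions of order m

Fix $g\in\Gamma(Y)$ and an operator $A:X\to Y$. For $r,R>0$ we call $h\in\Gamma(X)$ *$(r,R)$-regular* if there is a closed subspace $Y_0\supseteq A(\operatorname{dom}h)-\operatorname{dom}g$ such that

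$$r\mathbb B_{Y_0}\subseteq\{Au-v:\ \|u\|\le R,\ h(u)\le R,\ g(v)\le R\}.\tag{4}$$

The next lemma shows that $h+g\circ A$ can then be minimized over the skeleton of $h$, a set that depends on neither $g$ nor $A$.

**Lemma 6.** *Let $h$ be $(r,R)$-regular and put $\psi=h+g\circ A$.*

*(i) Let $x\in\operatorname{dom}h$, $w\in\operatorname{dom}g$ and $\lambda=\|Ax-w\|/(r+\|Ax-w\|)$. There is an $x'\in X$ with*

$$\|x'-x\|\le\lambda(R+\|x\|),\qquad\psi(x')\le(1-\lambda)(h(x)+g(w))+2\lambda R.$$

*(ii) Let $X$ have $(P_m)$, let $A$ be $m$-admissible, and let $p\in X^*$. Suppose that $h$ and $\psi-p$ are coercive. If $f\le h$ on $S_m(h)$, then $(f+g\circ A)^*(p)\ge\psi^*(p)$.*

*Proof.* (i) Put $e=Ax-w\in Y_0$. If $e=0$, take $x'=x$. Otherwise write $-re/\|e\|=Au-v$ as in (4) and put $x'=(1-\lambda)x+\lambda u$. Then $Ax'=(1-\lambda)w+\lambda v$, and the estimates follow by convexity.

(ii) By (4), $\psi$ is proper. Let $t>\inf(\psi-p)$ and let $x$ be given by Lemma 5 for $\psi-p$. We claim that $x\in S_m(h)$.

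Suppose that $x_\alpha\to x$ weakly and $\limsup h(x_\alpha)\le h(x)$. The net is eventually bounded and $A$ is compact, so $Ax_\alpha\to Ax$ in norm. Applying (i) to $x_\alpha$ and $w=Ax$ gives points $x'_\alpha$ with $\|x'_\alpha-x_\alpha\|\to0$ and $\limsup\psi(x'_\alpha)\le\psi(x)$. Since $x$ is a Kadec point of $\psi$, both nets converge to $x$ in norm. So $x$ is a Kadec point of $h$.

If $m<\infty$, then $V_h(x)\cap\ker A\subseteq V_\psi(x)=\{0\}$, whence $\dim V_h(x)\le\operatorname{rank}A\le m$. This is the dimension count behind [11], and it proves the claim.

Consequently $f(x)+g(Ax)-p(x)\le\psi(x)-p(x)<t$. Now let $t\downarrow\inf(\psi-p)$. □

We can now prove the main result.

**Theorem 2.** *Let $X$ have $(P_m)$ and let $f:X\to\overline{\mathbb R}$ be almost convex of order $m$. Let $A:X\to Y$ be $m$-admissible, let $g\in\Gamma(Y)$, and assume*

$$0\in\operatorname{sqri}\big(A(\operatorname{co}\operatorname{dom}f)-\operatorname{dom}g\big).\tag{5}$$

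*Then (2) holds for every $p\in X^*$ and the infimum is attained.*

*Proof.* Let $\mathcal H$ be as in Definition 3. It is non-empty because (5) forces $\operatorname{dom}f\ne\emptyset$. Define $H:X\to\overline{\mathbb R}$ by $\operatorname{epi}H=\operatorname{cl}\bigcup_{h\in\mathcal H}\operatorname{epi}h$. Then $H$ is convex and lsc, and $H\le f$.

*Step 1: the conjugate and the domain of $H$.* Let $h\in\mathcal H$. Lemma 5, applied to $h-p$ for all $p$, gives

$$h^*=(h+\delta_{S_m(h)})^*\le f^*.$$

Hence $H^*=\sup_h h^*\le f^*$, and so $H^*=f^*$. Moreover $h=(h+\delta_{S_m(h)})^{**}$ and $S_m(h)\subseteq\operatorname{dom}f$. By (3), $\operatorname{dom}h\subseteq\operatorname{cl}\operatorname{co}\operatorname{dom}f$. It follows that

$$\operatorname{co}\operatorname{dom}f\subseteq\operatorname{dom}H\subseteq\operatorname{cl}\operatorname{co}\operatorname{dom}f.$$

Thus the cone generated by $A(\operatorname{dom}H)-\operatorname{dom}g$ is the closed subspace $Y_0$ generated by the set in (5).

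*Step 2: uniform regularity.* Apply Lemma 2 to $\operatorname{epi}H\times\operatorname{epi}g$ and the operator $(u,s,v,t)\mapsto Au-v$. We obtain $r,R>0$ such that $2r\mathbb B_{Y_0}\subseteq A(U)-G$, where

$$U=\{u:\|u\|<R,\ H(u)<R\},\qquad G=\{v:g(v)\le R\}.$$

The set $U_0$ of those $u\in U$ for which $h(u)<R$ for some $h\in\mathcal H$ is dense in $U$. As $A$ is compact, there is a finite $F\subseteq U_0$ with $A(U)\subseteq A(F)+r\mathbb B_Y$.

The set $D=A(\operatorname{co}F)-G\subseteq Y_0$ is closed and convex, and $2r\mathbb B_{Y_0}\subseteq D+r\mathbb B_{Y_0}$. Therefore $\sup_Dq\ge r$ for every $q\in Y_0^*$ of norm one, and separation gives $r\mathbb B_{Y_0}\subseteq D$. By Definition 3(i) there is an $h_0\in\mathcal H$ with $h_0<R$ on $F$. Every $h\in\mathcal H$ with $h\le h_0$ is then $(r,R)$-regular.

*Step 3: replacing $f$ by $H$.* Fix $p\in X^*$ and $(x,t)\in\operatorname{epi}H$ with $Ax\in\operatorname{dom}g$. Choose $h_n\in\mathcal H$ with $h_n\le h_0$ and points $(x_n,t_n)\in\operatorname{epi}h_n$ converging to $(x,t)$. Lemma 6(i), with $w=Ax$, yields $x'_n\to x$ such that

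$$\limsup_n\,(h_n+g\circ A)(x'_n)\le t+g(Ax).$$

Each $h_n+g\circ A-p$ is coercive, because $h_n$ is supercoercive and $g$ has a continuous affine minorant. By Lemma 6(ii),

$$(f+g\circ A)^*(p)\ge p(x'_n)-(h_n+g\circ A)(x'_n)\quad\text{for all }n.$$

In the limit, $(f+g\circ A)^*(p)\ge p(x)-t-g(Ax)$. Taking the supremum over $(x,t)$ and using $H\le f$, we get

$$(f+g\circ A)^*=(H+g\circ A)^*.$$

If $H$ is proper, the assertion follows from Step 1 and Lemma 1 applied to $H$. Otherwise the lsc convex function $H$ equals $-\infty$ on its domain, which meets $A^{-1}(\operatorname{dom}g)$. Both sides of (2) are then $+\infty$. □

The next statement extends Theorem 3 of [4].

**Theorem 3.** *Let $X$ have $(P_m)$ and let $f:X\to\overline{\mathbb R}$ be almost convex of order $m$. Let $B:W\to X$ be an operator whose range has finite codimension at most $m$, and let $Q:X\to X/B(W)$ be the quotient map. If*

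$$0\in\operatorname{ri}Q(\operatorname{co}\operatorname{dom}f),\tag{6}$$

*then (1) holds for every $p\in W^*$, and the infimum is attained whenever $p\in B^*(X^*)$.*

*Proof.* An operator range of finite codimension is closed. Hence $B^*(X^*)=(\ker B)^\perp$, and the range of $Q^*$ is $\ker B^*$. If $p=B^*q_0$, then Theorem 2 with $A=Q$ and $g=\delta_{\{0\}}$ gives

$$(f\circ B)^*(p)=(f+g\circ Q)^*(q_0)=\min_yf^*(q_0-Q^*y)=\min\{f^*(q):B^*q=p\}.$$

In particular $(f\circ B)^*(0)>-\infty$, so $f\circ B$ has non-empty domain. If $p\notin B^*(X^*)$, then $p$ does not vanish on $\ker B$, along which $f\circ B$ is constant. Both sides of (1) are then $+\infty$. □

When $Y$ is finite-dimensional, $g$ need only be almost convex. The reduction to Theorem 3 is the one used in [4].

**Theorem 4.** *Let $X$ have $(P_m)$ and let $f$ be proper and almost convex of order $m$. Let $k\le m$ be finite, $A:X\to\mathbb R^k$ an operator, and $g$ a proper almost convex function on $\mathbb R^k$. If $0\in\operatorname{ri}(A(\operatorname{co}\operatorname{dom}f)-\operatorname{co}\operatorname{dom}g)$, then (2) holds for every $p\in X^*$ and the infimum is attained.*

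*Proof.* By Proposition 1 and Theorem 1, $F(x,y)=f(x)+g(y)$ is almost convex of order $m$. The space $X\times\mathbb R^k$ has $(P_m)$ by Remark 1. The range of $Bx=(x,Ax)$ has codimension $k$, and its quotient map can be identified with $(x,y)\mapsto Ax-y$. So Theorem 3 applies to $F$ and $B$. It gives (2), because $F^*(q_1,q_2)=f^*(q_1)+g^*(q_2)$ and $B^*(q_1,q_2)=q_1+A^*q_2$. □

Taking $p=0$ gives strong duality.

**Corollary 1.** *Under the hypotheses of Theorem 2 or of Theorem 4,*

$$\inf_{x\in X}[f(x)+g(Ax)]=\max_q\{-f^*(A^*q)-g^*(-q)\}.$$

*Remark 2.* For an almost convex $f$ on $\mathbb R^n$ one has $\operatorname{ri}\operatorname{co}\operatorname{dom}f=\operatorname{ri}\operatorname{dom}f$. By [19, Theorem 6.6], condition (6) then says that the range of $B$ meets $\operatorname{ri}\operatorname{dom}f$. Thus Theorems 3–7 of [4] are contained in the case $m=\infty$. For the sum of several functions, combine Theorems 1 and 3 with the diagonal operator. Finite orders give more even in $\mathbb R^n$. For instance, the function of Example 1(i) satisfies (1) for every $B\ne0$.

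*Remark 3.* Property $(P_m)$ was used only to find points at which $f\le h$. For the families constructed in Proposition 1 this inequality holds everywhere. So Theorems 2 and 3 hold in every Banach space when $\operatorname{epi}f$ lies between a convex set and its closure.

## 5 Necessity of the hypotheses

We begin with the hypothesis on the function.

**Theorem 5.** *Let $X$ have $(P_m)$ and let $f$ be proper, lsc and coercive. The following statements are equivalent.*

*(a) $f=f^{**}$ on $S_m(f^{**})$.*

*(b) For every $m$-admissible $A:X\to Y$ and every $g\in\Gamma(Y)$ satisfying (5), formula (2) holds wherever its right-hand side is finite.*

*(c) For every translate of $f$ and every $B$ with range of finite codimension at most $m$ that together satisfy (6), formula (1) holds for that translate wherever its right-hand side is finite.*

*(d) For every finite $k\le m$, every operator $A:X\to\mathbb R^k$ and every $g=|\cdot-b|^2$ with $b\in\mathbb R^k$, formula (2) holds wherever its right-hand side is finite.*

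*If $f$ is supercoercive or $m=\infty$, the finiteness provisos may be omitted, and these statements are also equivalent to*

*(e) $f$ is almost convex of order $m$.*

*If $m=\infty$, they are also equivalent to*

*(f) $f^w$ is convex.*

*The implications (d)⇒(a)⇒(e), in the cases indicated, hold in every Banach space.*

*Proof.* Put $h=f^{**}$. By (3) and Lemma 1, under (5) the right-hand side of (2) equals $(h+g\circ A)^*(p)$.

(a)⇒(b). Put $\psi=h+g\circ A$ and $\theta=(f+g\circ A)^*\le\psi^*$, and let $\psi^*(p)<\infty$. By (3) and Lemma 2, $h$ is $(r,R)$-regular for some $r,R$. Choose $q_0\in\operatorname{dom}g^*$ and set $p_t=(1-t)A^*q_0+tp$. The function $\psi-p_0$ is coercive and $\psi-p$ is bounded below, so $\psi-p_t$ is coercive for $0\le t<1$. For these $t$, Lemma 6(ii) gives $\theta(p_t)=\psi^*(p_t)\in\mathbb R$. In particular the conjugate function $\theta$ never takes the value $-\infty$. Therefore

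$$\psi^*(p)\le\liminf_{t\uparrow1}\psi^*(p_t)\le\lim_{t\uparrow1}\big[(1-t)\theta(p_0)+t\theta(p)\big]=\theta(p).$$

(b)⇒(c). Consider $f(\cdot+x)$. If the right-hand side of (1) is finite, then $p=B^*q_0$ for some $q_0$. Take $A=Q$ and $g=\delta_{\{Qx\}}$. The two sides of (1) are the two sides of (2) at $q_0$, each diminished by $q_0(x)$.

(c)⇒(d). Let $\psi=h+g\circ A$ and $\psi^*(p)<\infty$. Take $x\in\operatorname{dom}h$ with

$$Ax\in\operatorname{ri}A(\operatorname{dom}h)=\operatorname{ri}A(\operatorname{co}\operatorname{dom}f),$$

and put $M=x+\ker A$. Let $B$ be the inclusion of $\ker A$. Then $f(\cdot+x)$ satisfies (6). By Lemma 1, the right-hand side of (1) for this translate at $B^*p$ is $\sup_M(p-h)-p(x)$. This is finite, since $\sup_M(p-h)\le\psi^*(p)+g(Ax)$. So (c) gives $\sup_M(p-f)=\sup_M(p-h)$. As $g\circ A$ is constant on $M$,

$$(f+g\circ A)^*(p)\ge p(x)-\psi(x).$$

For any $u\in\operatorname{dom}h$ and $0<s\le1$, the same inequality holds at $(1-s)u+sx$. Letting $s\downarrow0$ and using convexity extends it to $u$. This proves (d).

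(d)⇒(a) for $m<\infty$. Let $x\in S_m(h)$. Choose an operator $A:X\to\mathbb R^m$ that is injective on $V_h(x)$, and put $g=|\cdot-Ax|^2$ and $\psi=h+g\circ A$. Then $\psi(x)=h(x)$ and $V_\psi(x)=V_h(x)\cap\ker A=\{0\}$. Consequently $z=(x,h(x))$ is an extreme point of the bounded closed convex set

$$K=\{(u,t):\psi(u)\le t\le h(x)+1\}.$$

It is also a point of continuity of $K$, because $h\le\psi$ and $x$ is a Kadec point of $h$.

Let $0<\varepsilon<1$. By Lemma 4, $z$ lies in a slice $S=\{(u,t)\in K:p(u)+st>a\}$ of diameter less than $\varepsilon$. Since $(x,h(x)+1)\notin S$, we have $s<0$, and we may assume $s=-1$. The convex set $\{(u,t)\in\operatorname{epi}\psi:p(u)-t>a\}$ contains $z$ but no point with $t=h(x)+1$, so it equals $S$. Hence $a<\psi^*(p)<\infty$.

By (d) there is a $u$ with $p(u)-f(u)-g(Au)>a$. Then $(u,f(u)+g(Au))\in S$, so $\|u-x\|<\varepsilon$ and $f(u)<h(x)+\varepsilon$. Letting $\varepsilon\downarrow0$ and using lower semicontinuity gives $f(x)\le h(x)$.

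(d)⇒(f)⇒(a) for $m=\infty$. Let $x\in\operatorname{dom}h$ and let $A:X\to\mathbb R^k$ be an operator. Statement (d), for $nA$ and $p=0$, gives

$$\inf_u\big[f(u)+n^2|A(u-x)|^2\big]\le h(x)\quad\text{for all }n.$$

As $f$ is bounded below, the infimum of $f$ over each weak neighbourhood of $x$ is at most $h(x)$. Thus $f^w=h$, which gives (f). Proposition 2(i) then gives (a).

Finally, (a)⇒(e) is Proposition 2(ii). Conversely, almost convexity of order $m$ is preserved by translations, so by Theorems 2 and 3 statement (e) implies (b), (c) and (d) for all $p$. Property $(P_m)$ was not used in (d)⇒(a)⇒(e). □

We turn to the hypothesis on the space. The next lemma combines classical arguments from dentability theory, namely the Asplund–Namioka argument and Bourgain's lemma on convex combinations of slices (see [9], [12], [13]). We prove it in the form we need.

**Lemma 7.** *If $X$ fails $(P_m)$, there are a non-empty separable bounded closed convex set $K_0\subseteq X$ and an $r>0$ with the following property. For every finite $k\le m+2$, every operator $T:X\to\mathbb R^k$ and every open $O\subseteq\mathbb R^k$, the set $K_0\cap T^{-1}(O)$ is either empty or cannot be covered by finitely many closed balls of radius $r$.*

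*Proof.* In this proof a *piece* of a set means a slice if $m<\infty$, and a non-empty relatively weakly open subset if $m=\infty$. There are a non-empty bounded closed convex $K_1$ and an $\eta>0$ such that all pieces of $K_1$ have diameter greater than $2\eta$.

Each $x\in K_1$ thus belongs to the closed convex hull (for $m<\infty$) or the weak closure (for $m=\infty$) of $\{y\in K_1:\|y-x\|>\eta\}$. The same is true for a countable subset $N(x)$ of this set. In the second case this follows from Kaplansky's theorem that a point in the weak closure of a set lies in the weak closure of a countable subset. Take a non-empty countable $D\subseteq K_1$ that is closed under midpoints and contains $N(x)$ for every $x\in D$, and put $K_0=\operatorname{cl}D$. Every piece of $K_0$ contains some $x\in D$ and hence a point of $N(x)$. So it has diameter greater than $\eta$.

Let $m=\infty$ and $r=\eta/2$. Suppose that a piece has a finite cover by closed balls of radius $r$, and take a minimal one. Closed balls are weakly closed, so removing all balls but one from the piece leaves a piece of diameter at most $\eta$. This is impossible.

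Let $m<\infty$. We first show that if $K_0=\operatorname{cl}\operatorname{co}(D_0\cup D_1)$, with $D_0,D_1$ closed and convex and $\operatorname{diam}D_1\le\eta/2$, then $D_0=K_0$. If not, both sets are non-empty, and some $\ell\in X^*$ satisfies $\gamma=\sup_{K_0}\ell-\sup_{D_0}\ell>0$. Consider the slice $\{x\in K_0:\ell(x)>\sup_{K_0}\ell-\varepsilon\gamma\}$. A convex combination $sv+(1-s)u$ in this slice, with $v\in D_0$ and $u\in D_1$, has $s<\varepsilon$. Such points are dense in the slice, so its diameter is at most $\eta/2+2\varepsilon\operatorname{diam}K_0$. For small $\varepsilon$ this is a contradiction.

It follows that no slice $S$ of $K_0$ is covered by finitely many closed balls of radius $\eta/4$. Otherwise $K_0$ would be the closed convex hull of the closed convex set $K_0\setminus S$ and of the intersections of these balls with $K_0$. Deleting the balls one at a time would give $K_0=K_0\setminus S$.

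Now let $O$ meet $T(K_0)$. By the theorems of Straszewicz and Carathéodory [19], $O$ contains a convex combination $\sum_{j=0}^k\lambda_jy_j$ of exposed points of $\operatorname{cl}T(K_0)$. We may assume $\lambda_0\ge1/(m+3)$. Choose slices $S_j$ of $K_0$ with $T(S_j)$ so close to $y_j$ that $\sum_j\lambda_jS_j\subseteq T^{-1}(O)$. Then $K_0\cap T^{-1}(O)$ contains a translate of $\lambda_0S_0$. So $r=\eta/(4(m+3))$ has the required property. □

The following construction is in the spirit of the closed sets built by Huff and Morris [13] in spaces without the RNP.

**Theorem 6.** *Suppose that $X$ fails $(P_m)$. Then there are a bounded closed convex set $K$ with $0\in\operatorname{int}K$, a non-zero $\ell\in X^*$, and a function $f$ with domain $K$ such that*

*(i) $f$ is continuous on $K$, with values in $[0,1]$;*

*(ii) $f$ is almost convex of order $m$, and (2) holds for all $p$ whenever $k\le m$ is finite, $A:X\to\mathbb R^k$ is an operator and $g:\mathbb R^k\to\mathbb R$ is convex;*

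*(iii) for the inclusion $B:\ker\ell\to X$ one has $(f\circ B)^*(0)=-1$, whereas $\inf\{f^*(q):B^*q=0\}=0$.*

*Consequently, for each $m$, each of Theorems 2, 3 and 4 is valid in a Banach space $X$ if and only if $X$ has $(P_m)$.*

*Proof.* Take $K_0$ and $r$ from Lemma 7, translated so that $0\in K_0$, and put $K=\operatorname{cl}(K_0+\mathbb B_X)$. Let $Z$ be the closed linear span of $K_0$ and let $(z_j)$ be a dense sequence in $Z$. By the Bartle–Graves theorem [3], the quotient map $\pi:X\to X/Z$ has a continuous right inverse $\sigma$. The map $\rho(x)=x-\sigma(\pi x)$ is continuous, takes values in $Z$, and satisfies $\rho(x+z)=\rho(x)+z$ for $z\in Z$.

Fix a non-zero $\ell\in X^*$ and define

$$C_n=\{x\in K:\ |\ell(x)|\ge1/n,\ \|\rho(x)-z_j\|\ge r\text{ for all }j\le n\},\qquad C=\bigcup_{n\ge1}C_n.$$

The open sets $\{x:\|\rho(x)-z_j\|<r\}$ cover $X$, and each of them meets only finitely many of the closed sets $C_n$. So $C$ is closed. Clearly $C\cap\ker\ell=\emptyset$.

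We claim that $T(C)$ is dense in $T(K)$ for every operator $T:X\to\mathbb R^k$ with finite $k\le m+1$. Let an open set $O$ meet $T(K)$. The set $K_0+\operatorname{int}\mathbb B_X$ is open and dense in $K$. Hence there are $b\in\mathbb B_X$ and $n$ such that

$$\{a\in K_0:\ T(a+b)\in O,\ |\ell(a+b)|>1/n\}\ne\emptyset.$$

By Lemma 7, applied to $(T,\ell)$, this set contains a point $a$ outside the closed balls of radius $r$ centred at $z_j-\rho(b)$, $j\le n$. Since $\rho(a+b)=a+\rho(b)$, we have $a+b\in C_n$ and $T(a+b)\in O$. This proves the claim.

Define

$$f(x)=\frac{\operatorname{dist}(x,C)}{\operatorname{dist}(x,C)+|\ell(x)|}+\delta_K(x).$$

The denominator never vanishes, so (i) holds. In particular $f$ is lsc and supercoercive. Also $\delta_K\le f\le\delta_C$.

For $A$ and $g$ as in (ii), the claim with $T=(A,p)$ gives $(f+g\circ A)^*(p)=(\delta_K+g\circ A)^*(p)$. Taking $g=0$ shows that $f^*=\delta_K^*$. Lemma 1 now yields (2). The implications (d)⇒(a)⇒(e) of Theorem 5 complete the proof of (ii).

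Finally, $f=1$ on $K\cap\ker\ell$, so $(f\circ B)^*(0)=-1$. On the other hand $f^*=\delta_K^*\ge0$ and $f^*(0)=0$. This proves (iii). Since $0\in\operatorname{int}K$, condition (6) holds, so the conclusion of Theorem 3 fails. So do those of Theorems 2 and 4, with $A=\ell$ and $g=\delta_{\{0\}}$. □

For sets we obtain a convexity theorem of Lyapunov type that involves no measure.

**Corollary 2.** *A Banach space $X$ has the CPCP if and only if $\operatorname{ri}T(\operatorname{co}C)\subseteq T(C)$ for every non-empty bounded closed set $C\subseteq X$ with convex weak closure and every operator $T$ from $X$ into a finite-dimensional space.*

*Proof.* By Proposition 2, $\delta_C$ is almost convex of order $\infty$. If $X$ has the CPCP and $b\in\operatorname{ri}T(\operatorname{co}C)$, then Theorem 2, with its attained infimum, gives $(\delta_C+\delta_{\{b\}}\circ T)^*(0)>-\infty$. This means $b\in T(C)$. If $X$ fails the CPCP, the set $C$ constructed above is weakly dense in $K$, but $0\notin\ell(C)$. □

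*Example 2.* (i) Compactness of $A$ cannot be omitted from Theorem 2. On $\ell_2$ take $f$ from Example 1(i), $g=\|\cdot\|^2$ and $A$ the identity. The primal value in Corollary 1 is $3/4$ and the dual value is $0$.

(ii) The finiteness provisos in Theorem 5 are needed for finite $m$ when $f$ is merely coercive. On $\mathbb R^2$ let $f(s,t)=t$ if $t=s^2$, and $+\infty$ otherwise. Then $f^{**}(s,t)=t$ on its domain $\{t\ge s^2\}$, so (a) holds with $m=1$. For $B\tau=(0,\tau)$ and $p>1$, the left-hand side of (1) is $0$ and the right-hand side is $+\infty$.

(iii) Coercivity cannot be omitted from the implication (f)⇒(c). Let $(z_j)$ be dense in $\ell_2$ and put

$$C=\bigcup_{n\ge1}\{x\in\ell_2:\ |x_1|\ge1/n,\ \|x-z_j\|\ge1\text{ for all }j\le n\}.$$

This set is closed, as above. It is weakly dense, because non-empty weakly open sets are unbounded. Thus $(\delta_C)^w=0$, although $C$ misses the hyperplane $\{x_1=0\}$.

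## 6 Conclusions

The conjugacy and duality theorems of [4] extend to almost convex functions of order $m$. Under relative interior conditions, the extension covers precompositions with range of finite codimension at most $m$ and Fenchel problems with $m$-admissible operators. For finite $m$ it is valid exactly in the Banach spaces with the Radon–Nikodým property, and for $m=\infty$ exactly in those with the convex point of continuity property.

In these spaces the hypothesis on the function is also necessary, among proper lower semicontinuous supercoercive functions, for the formulae to hold for all admissible data. For $m=\infty$ coercivity suffices in this converse, and the hypothesis then amounts to convexity of the weak lower semicontinuous hull. We claim no converse without semicontinuity and coercivity.
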